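# SMOOTHING THE WEIGHTS OF SAMC: POLYNOMIAL-TIME BAYESIAN MODEL SELECTION FOR STRUCTURED DESIGNS AND ARBITRARY RESPONSES

Claude

*Autonomous unpublished manuscript*

Liang [*Ann. Statist.* **37** (2009) 2626–2654] argued from simulations that smoothing makes stochastic approximation Monte Carlo (SAMC) better than both plain SAMC and reversible jump MCMC for Bayesian model selection. We show that, if the weights are smoothed instead of the frequencies and the bandwidth is kept fixed, the gain can be exponential. For variable selection with Zellner's $g$-prior and unknown variance, the resulting algorithm estimates posterior probabilities in polynomial time for every response vector. We assume that $g$ and the prior odds of adjacent models are polynomially bounded, and that the prior of a model depends only on its size. We also assume that the $p\times p$ Gram matrix is within a factor $1+O(1/p)$ of the inverse of a positive definite matrix of bounded bandwidth plus a positive semidefinite matrix of bounded rank. No signal strength, sparsity or posterior concentration is needed. A parallel result holds for change-point models in which splitting a segment costs at most a polynomial factor. In one such model, with the same moves and starting point, reversible jump MCMC and the limiting chain of SAMC both need exponential time.

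**1. Introduction.** A posterior distribution over models may have many well-separated modes, and reversible jump MCMC (RJMCMC) [Green (1995)] can stay in one of them for a very long time. Flat-histogram methods, such as the Wang–Landau algorithm [Wang and Landau (2001)] and SAMC [Liang, Liu and Carroll (2007)], try to prevent this by reweighting. Let $\psi$ be a positive function on the model space, let $\{E_j\}$ be a partition of the space, and put $\omega_j=\sum_{x\in E_j}\psi(x)$. With equal desired frequencies, SAMC learns the $\omega_j$ and approaches the Metropolis–Hastings (MH) chain for

$$f_\omega(x)\propto \psi(x)/\omega_j,\qquad x\in E_j. \tag{1}$$

Liang (2009) partitioned the space by model size and let each sample inform the neighboring subregions through a kernel. His algorithm, SSAMC, beat SAMC and RJMCMC on a change-point example, and he suggested that the advantage extends to model selection in general. His convergence theorem, like that of Fort et al. (2015) for the Wang–Landau algorithm, is asymptotic. Moreover, his bandwidth shrinks to zero, so SSAMC has the same limit (1) as SAMC. It remained unclear whether smoothing can change the computational complexity of model selection.

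Known polynomial bounds for Bayesian variable selection rest on other mechanisms. Yang, Wainwright and Jordan (2016) and Zhou et al. (2022) work under conditions that concentrate the posterior on one model, and the former show that mixing can otherwise be exponentially slow. Kumar et al. (2026) treat spike-and-slab posteriors with independent inclusions and nearly isometric designs. These results allow more predictors than observations, which ours do not. They do not cover arbitrary responses on strongly collinear designs, or priors that learn the model size. Exact recursions are available when the likelihood factors over segments [Barry and Hartigan (1993), Fearnhead (2006)], but this fails for continuous splines and for designs with common factors.

In this paper, we replace $\omega$ in (1) by its convolution with a fixed exponential kernel. For the models described in the abstract, we prove that the smoothed chain has polynomial relaxation time, and that a SAMC-type recursion learns its weights and estimates the posterior in polynomial time. The main result is Theorem 4.1. To our knowledge, it is the first polynomial bound for an MCMC method on these hierarchical posteriors that holds for every response. Theorem 3.1 shows that both extremes, no reweighting and the exact flattening (1), can fail exponentially.

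Section 2 describes the algorithm. Section 3 gives the exponential separation, Section 4 the results on model selection, and Section 5 a discussion. The proofs are in the Appendix.

**2. Weight-smoothing SAMC algorithm.** Let $p\ge2$. A model is a subset $x$ of $[p]=\{1,\dots,p\}$, and $\mathcal X$ is the set of all models. The subregions are $E_j=\{x:J(x)=j\}$, where $j$ ranges over a box of $m\ge p+1$ points in $\mathbb Z^d$. Empty subregions are allowed. Fix $b\ge1$. We use two partitions, each with an associated set $U\subset\mathbb R^d$:

(I) $J(x)=|x|$ and $U=[-b,b]$;

(II) $J(x)=(|x|,\lfloor H(x)\rfloor)$ for an energy function $H$, and $U=[-b,b]\times[0,1]$.

The kernel and the smoothed weights are

$$W(z)=\min_{u\in U}e^{\langle u,z\rangle},\qquad w^*(i)=\sum_jW(i-j)\,\omega_j. \tag{2}$$

Thus $W(z)=e^{-b|z|}$ in case (I), and $W(z)=e^{-b|z_1|+\min(z_2,0)}$ in case (II). The *smoothed chain* is the MH chain for

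$$f^*=\varphi/S,\qquad \varphi(x)=\frac{\psi(x)}{w^*(J(x))},\qquad S=\sum_x\varphi(x).$$

Throughout, the proposal $q$ is assumed to satisfy

$$q(x,x)\ge\tfrac12,\qquad q(x,y)\ge 1/(6p^2)\quad\text{if }|x\triangle y|=1. \tag{3}$$

This holds for the lazy single-flip proposal. It also holds for the lazy version of the birth, death and simultaneous moves of Liang (2009), with all sizes allowed.

Fix a gain $\gamma\in(0,1]$, a sample size $\kappa$ and an initial model $x_0$. Start with $w_0\equiv1$ and $x_0^{(0)}=x_0$, and repeat the following for $t=0,\dots,T-1$.

WSAMC ALGORITHM.

(a) (*Sampling*) From $x_t^{(0)}$, generate $x_t^{(1)},\dots,x_t^{(\kappa)}$ by MH steps for $f_t(x)\propto\psi(x)/w_t(J(x))$. Set $x_{t+1}^{(0)}=x_t^{(\kappa)}$.

(b) (*Smoothing*) Let $e_t(j)$ be the number of $l\in\{0,\dots,\kappa-1\}$ with $x_t^{(l)}\in E_j$. Compute $\widehat w_t(i)=\kappa^{-1}\sum_jW(i-j)w_t(j)e_t(j)$.

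(c) (*Weight updating*) Set $w_{t+1}=w_t+\gamma\widehat w_t$.

For a posterior $\Pi\propto\psi\rho$ with $\rho>0$, we estimate $\Pi(h)=\sum_x\Pi(x)h(x)$ by

$$\widehat\Pi(h)=\frac{\sum_{t<T}\sum_{l<\kappa}w_t(J(x_t^{(l)}))\,\rho(x_t^{(l)})\,h(x_t^{(l)})}{\sum_{t<T}\sum_{l<\kappa}w_t(J(x_t^{(l)}))\,\rho(x_t^{(l)})}. \tag{4}$$

We call $\Pi$ *covered* if

$$\rho(y)\ge e^{-1}W(J(x)-J(y))\,\rho(x)\qquad\text{for all }x,y. \tag{5}$$

Since $\rho$ enters only in (4), one run serves every covered posterior.

Accumulating reweighted samples is the idea of self-healing umbrella sampling [Marsili et al. (2006), Fort et al. (2017)], and kernel versions appear in Dickson et al. (2010) and Invernizzi and Parrinello (2020). The one-sided energy kernel is a soft form of the $1/k$-ensemble [Hesselbo and Stinchcombe (1995)]. What matters here is the link between the kernel (2) and the *tilts*

$$\Pi_u(x)\propto\psi(x)e^{-\langle u,J(x)\rangle},\qquad u\in U.$$

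A tilt has a fixed penalty per term and a fixed temperature. Theorem A.1 shows, under splicing conditions on the model, that $\varphi$ is within a polynomial factor of $\max_u\Pi_u$ and that the smoothed chain mixes rapidly. Theorem A.2 shows that this is enough for WSAMC, however slowly the intermediate chains mix.

**3. An illustrative example.** Let $Y_1,\dots,Y_n$ be observations and $p=n-1$. A model $x$ cuts the sequence after each index in $x$. Write $\mathrm{RSS}(I)$ for the sum of squares about the mean of a segment $I$, and $\mathrm{RSS}(x)$ for the total over the segments of $x$. Consider

$$\psi(x)=e^{-\mathrm{RSS}(x)/2},\qquad \Pi(x)\propto\lambda^{|x|}(p-|x|)!\,\psi(x),\qquad 1/p\le\lambda\le1. \tag{6}$$

This combines the truncated Poisson prior of Liang (2009) with a Gaussian change-in-mean model of known variance. A $g$-prior on the jumps gives this form after rescaling $Y$ and $\lambda$. We use partition (I), and any proposal satisfying (3) that changes the size only by single births and deaths.

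THEOREM 3.1. *Let $Y_i=(-1)^is+i/n$, where $e^{-s^2/2}=e^{-1/10}\lambda\,(p!)^{-1/p}$. There are absolute constants $c,C>0$ such that, for large $n$:*

(i) *The set $\mathcal B=\{x:|x|>p/2\}$ has posterior probability at least $1-e^{-cn}$.*

(ii) *Started from $\varnothing$, the MH chain for $\Pi$ (RJMCMC) and the MH chain for* (1) *each visit $\mathcal B$ within $e^{cn}$ steps with probability at most $e^{-cn}$.*

(iii) *With $b=2\log p$, the smoothed chain has relaxation time at most $n^C$. For $0<\varepsilon<1$, WSAMC started from $\varnothing$ attains $E|\widehat\Pi(h)-\Pi(h)|\le\varepsilon$ for every $h:\mathcal X\to[0,1]$ in $n^C\varepsilon^{-5}$ MH steps.*

The two failures have different causes. RJMCMC must cross sizes that have almost no posterior mass. Exact flattening removes that barrier, but it gives substantial mass to sizes at which the best models are poor and not nested. Smoothed weights change by a factor of at most $e^b$ between adjacent sizes. This is enough to fill the valley, and too little to create the new traps.

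**4. Bayesian model selection problems.** Consider a Gaussian linear model with $n$ observations and $p$ candidate predictors. Terms common to all models have a flat prior and are projected out. This leaves a response $Y\ne0$, a design $X$ and $n'\le n$ degrees of freedom. With Zellner's $g$-prior, $g\ge1$, and the prior $d\sigma^2/\sigma^2$, the posterior is [Liang et al. (2008)]

$$\Pi(x)\propto\rho(x)=\pi(|x|)\,(1+g)^{(n'-|x|)/2}\{1+g(1-R_x^2)\}^{-n'/2}. \tag{7}$$

Here $R_x^2$ is the coefficient of determination, and $\pi(k)$ is the prior probability of each model of size $k$. We assume that

$$Q^{-1}\le\pi(k+1)/\pi(k)\le Q,\qquad 0\le k<p. \tag{8}$$

Bernoulli, beta-binomial and truncated Poisson priors with fixed hyperparameters have $Q=O(p)$, and the priors $\pi(k)\propto p^{-ak}$, $a>0$, have $Q=p^a$.

The condition on the design is that, for some ordering of the predictors,

$$G_0\preceq X^TX\preceq(1+\delta)G_0,\qquad G_0=\Sigma^{-1}+\Gamma\Gamma^T, \tag{9}$$

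where $\Sigma$ is positive definite, $\Sigma_{ij}=0$ for $|i-j|\ge\ell$, and $\Gamma$ has $r$ columns. No bound on the condition number is imposed.

We run WSAMC with partition (II) and

$$\psi\equiv1,\qquad H(x)=\tfrac12ng(1-R_x^2),\qquad b=1+\log\big(Q\sqrt{1+g}\big).$$

Then $m=(p+1)(\lfloor ng/2\rfloor+1)$. The algorithm is told neither the ordering nor the matrices in (9).

THEOREM 4.1. *Assume* (3) *and* (9)*, and let $0<\varepsilon<1$. There are $\gamma,\kappa,T$, depending only on $n,p,g,Q,\ell,r,\delta,\varepsilon$, with*

$$\kappa T\le(ngQ)^{C\{\ell(r+1)+\delta p\}}\,\varepsilon^{-5}$$

*for an absolute constant $C$, such that*

$$E|\widehat\Pi(h)-\Pi(h)|\le\varepsilon$$

*for every response $Y\neq0$, every initial model, every prior satisfying* (8) *and every $h:\mathcal X\to[0,1]$.*

Each MH step requires one least squares fit, and each weight update $O(m^2)$ operations. Drawing one visited model with the weights in (4) gives a sample whose law is within total variation distance $\varepsilon$ of $\Pi$. Since (5) is linear in $\rho$, the proof also covers every mixture of $g$-priors supported on $(0,g]$.

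The following designs satisfy (9).

- *Step functions and free-knot linear splines.* Allow a jump between any two consecutive observations, or a knot at any interior design point. Each least squares coefficient in the full model then involves two, or three, consecutive observations. Hence $(X^TX)^{-1}$ is banded, and (9) holds with $r=\delta=0$ and $\ell=2$ or $3$. The design points need only be distinct.

- *Factor and autoregressive designs.* A Gram matrix equal to a positive diagonal plus $r$ factors of any strength has $\ell=1$ and $\delta=0$. Replacing the diagonal by an autoregressive covariance of order $k$ gives $\ell=k+1$.

- *Random designs.* Suppose the rows are independent Gaussian vectors with a covariance of the form $G_0$, and only an intercept is projected out. If $n\ge10p^3$, the singular value bounds of Davidson and Szarek (2001) give (9) with $\delta p=O(1)$, with probability at least $1-2e^{-p/2}$. The response may depend on the design in any way.

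RJMCMC has no such guarantee. Take the step design, $g=n$, $\pi(k)\propto\binom pk^{-1}$ and $Y_i=(-1)^i$. By (7), the empty and full models are equally probable. Every model of size $k=\lfloor p/2\rfloor$ has $1-R_x^2\ge(p-k)/n\ge1/3$. These models therefore have total mass at most $3^{p/2}(1+n)^{-k/2}\Pi(\varnothing)$, and a birth–death chain must pass through them.

We next consider change-point models with general segment distributions. Let $p=n-1$ and $\Pi(x)\propto\pi(|x|)\psi(x)$, where $\psi(x)=\prod_IL(I)$ is a product of positive marginal likelihoods over the segments of $x$. Let $B_0\ge1$ satisfy

$$L(I\cup I')\le B_0L(I)L(I')\qquad\text{for all adjacent segments }I,I'. \tag{10}$$

Put $\Delta=\log\{\max_x\psi(x)/\psi(x_0)\}$. If $x_0=[p]$, then $\Delta\le p\log B_0$.

THEOREM 4.2. *Assume* (3)*,* (8) *and* (10)*, and use partition* (I) *with $b=\max(1,\log Q)$. The smoothed chain has relaxation time at most $(nQB_0)^C$, with $C$ absolute. For $0<\varepsilon<1$, WSAMC attains $E|\widehat\Pi(h)-\Pi(h)|\le\varepsilon$ for every $h:\mathcal X\to[0,1]$ with $\kappa T\le(1+\Delta)(nQB_0)^C\varepsilon^{-5}$.*

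In the model of Liang (2009), each segment has its own mean and an inverse-gamma variance with fixed parameters $\alpha_0,\beta_0$. There

$$L(I)=\text{const}\cdot|I|^{-1/2}\,\Gamma(s_I)\,v_I^{-s_I},\qquad s_I=\tfrac12(|I|-1)+\alpha_0,\qquad v_I=\beta_0+\tfrac12\mathrm{RSS}(I).$$

By Stirling's formula, $L(I)\asymp|I|^{-1}\sup_{a>0}a^{s_I}e^{-av_I}$, and the supremum is attained at the posterior mean precision $a_I=s_I/v_I$. For $K=I\cup I'$ we have $s_I+s_{I'}=s_K+\alpha_0-\frac12$ and $v_I+v_{I'}\le v_K+\beta_0$. Substituting $a_K$ in the suprema for $I$ and $I'$ gives (10) with

$$B_0=1+O\Big(n\max_Ka_K^{1/2-\alpha_0}e^{\beta_0a_K}\Big).$$

Thus WSAMC is polynomial for that model whenever $n^{-C}\le a_K\le C\log n$ for all segments $K$. This excludes only superpolynomially large observations and long, nearly constant runs.

**5. Discussion.** In the models studied here, the distributions obtained by fixing the penalty and the noise level all mix rapidly. The exponential barriers of the posterior come from the size prior and the unknown variance. The smoothed distribution connects all the tilts, and it gives no model much more mass than some tilt does. Exact flattening lacks the second property. The benefit of smoothing is therefore a better limiting distribution, which is why the bandwidth is kept fixed. We never assume that the $\omega_j$ vary smoothly.

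The results have limits. The degrees of our polynomials are large, and the prescribed $\kappa$ is far above the values used in practice. Condition (9) forces $p\le n$, and for random designs we obtain a polynomial bound only when $n$ is at least of order $p^3$. Some restriction on the design is to be expected, since best subset selection is NP-hard [Natarajan (1995)]. Finally, Theorem 3.1(ii) concerns the chain to which SAMC and SSAMC converge. It does not exclude useful estimates from their transient phase.

## APPENDIX: THEORETICAL RESULTS ON WSAMC

Section A.1 states two general theorems, which are proved in Sections A.2 and A.3. Section A.4 gives a topological lemma. Sections A.5 and A.6 prove the theorems of Sections 4 and 3.

**A.1. Two general theorems.** For a positive function $f$ on $\mathcal X$, put

$$\mathcal E_f(h)=\frac12\sum_{x,y}\min\{f(x)q(x,y),f(y)q(y,x)\}\,\{h(x)-h(y)\}^2.$$

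This form is increasing and homogeneous of degree one in $f$. For a probability $f$, the relaxation time of the MH chain is the least $\tau$ with $\operatorname{Var}_f(h)\le\tau\mathcal E_f(h)$ for all $h$.

By (2), $W\le W(0)=1$, the function $\log W$ is concave, and $W(z+z')\ge W(z)W(z')$. Also $W(i-j)\ge e^{-bm}$ on the box. Hence $w^*$ and every $w_t$ satisfy

$$w(i)\ge W(i-j)w(j)\ge e^{-bm}w(j). \tag{11}$$

Since $\Pi_u(x)=\psi(x)/\sum_j\omega_je^{\langle u,J(x)-j\rangle}$ and $w^*(j)\ge\omega_j$, we have

$$\Pi_u\le\varphi\quad(u\in U),\qquad 1\le S\le m. \tag{12}$$

Multiplying (5) by $\psi(y)$ and summing over $y$ shows that $\Pi\le e\varphi$ for every covered $\Pi$.

Call $(x,x')$ an *$N$-splice* of $(y,y')$ if, for some union $A$ of at most $N$ intervals of $[p]$,

$$\big|x\triangle\{(y\setminus A)\cup(y'\cap A)\}\big|\le N,\qquad \big|x'\triangle\{(y'\setminus A)\cup(y\cap A)\}\big|\le N.$$

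There are at most $(p+1)^{2N}$ sets $A$, and at most $(p+1)^N$ choices for each symmetric difference. So a given $(y,y')$ yields at most $(p+1)^{3N}$ models $x$, and a given $(x,x')$ is an $N$-splice of at most $(p+1)^{4N}$ pairs.

*Splicing conditions.* Let $N\ge1$ be an integer and $B\ge\max(m,e^b)$.

$(A_1)$ $\Pi_u(x)\le B\,\Pi_u(x\cup\{j\})$ for all $x$, $j$ and $u\in U$.

$(A_2)$ Each pair $(y,y')$ has a finite sequence of $N$-splices $(x_s,x_s')$ whose first components run from $y$ to $y'$, such that $|x_s\triangle x_{s+1}|\le N$ and

$$\Pi_u(y)\Pi_u(y')\le B^N\Pi_u(x_s)\Pi_u(x_s')\qquad\text{for all }u\in U.$$

$(A_3)$ Each pair $(y,y')$ has an $N$-splice $(x,x')$ such that, with $z=\{J(y)+J(y')\}/2$,

$$\psi(y)\psi(y')\le B^N\psi(x)\psi(x')\,W(z-J(x))\,W(z-J(x')).$$

THEOREM A.1. *Under* (3) *and $(A_1)$–$(A_3)$,*

$$\max_{u\in U}\Pi_u\le\varphi\le B^{25N}\max_{u\in U}\Pi_u,$$

*and the smoothed chain has relaxation time at most $B^{50N}$.*

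THEOREM A.2. *Assume* (3)*, and suppose that the smoothed chain has relaxation time at most $\tau$. Let $0<\varepsilon<1$ and $\Delta=\log\{\max\psi/\psi(x_0)\}$. Set*

$$\eta=\frac{\varepsilon}{12m},\qquad\Lambda=2m\{bm+\log(1/\eta)\},\qquad T=\lceil(8\Lambda/\eta)^2\rceil,$$

*and take $\gamma=\Lambda/T$ and $\kappa\ge\tau(\Delta+2bm)T$. Then $E|\widehat\Pi(h)-\Pi(h)|\le\varepsilon$ for every covered $\Pi$ and every $h:\mathcal X\to[0,1]$. Moreover, there is a random scalar $\sigma>0$ with $E|w_T(i)/\{\sigma w^*(i)\}-1|\le\varepsilon$ for all $i$.*

Under the splicing conditions, the two theorems give accuracy $\varepsilon$ with

$$\kappa T\le(1+\Delta)B^{CN}\varepsilon^{-5} \tag{13}$$

for an absolute constant $C$.

**A.2. Proof of Theorem A.1.** The first lemma uses canonical paths with complementary encodings [Jerrum and Sinclair (1989)], much as in the cutwidth bound of Berger et al. (2005).

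LEMMA A.1. *For all $u\in U$ and all $h$, $\operatorname{Var}_{\Pi_u}(h)\le B^{19N}\mathcal E_{\Pi_u}(h)$.*

PROOF. Join $y$ to $y'$ through the models $x_s$ of $(A_2)$. To pass from $x_s$ to $x_{s+1}$, first add the missing elements one at a time, and then delete the surplus ones. Each model $v$ on this path is obtained from some $x_s$ by at most $N$ additions. By $(A_1)$ and $(A_2)$, it has a partner $v'$ such that $(v,v')$ is a $2N$-splice of $(y,y')$ and

$$\Pi_u(y)\Pi_u(y')\le B^{2N}\Pi_u(v)\Pi_u(v').$$

After erasing loops, the path has length at most $B^{6N}$. Each $(v,v')$ comes from at most $B^{8N}$ pairs. Summing over $v'$, the pairs whose path contains $v$ have total $\Pi_u\otimes\Pi_u$ mass at most $B^{10N}\Pi_u(v)$.

Apply this bound at the less probable end of each edge. The Cauchy–Schwarz inequality along the paths and (3) give

$$\operatorname{Var}_{\Pi_u}(h)=\frac12\sum_{y,y'}\Pi_u(y)\Pi_u(y')\{h(y)-h(y')\}^2\le3p^2B^{16N}\mathcal E_{\Pi_u}(h).$$

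Finally, $3p^2\le B^3$. □

The next lemma shows that the smoothed log-weights are nearly concave, and then applies duality. The passage from approximate midpoint concavity to approximate concavity follows Ng and Nikodem (1993).

LEMMA A.2. *For each $i$ there is $u(i)\in U$ such that $\varphi\le B^{25N}\Pi_{u(i)}$ on $E_i$.*

PROOF. Below, $j$ and $j'$ index nonempty subregions. Define the continuous function

$$F(z)=\max_j\{\log\omega_j+\log W(z-j)\},\qquad z\in\mathbb R^d.$$

It satisfies $F(j)\ge\log\omega_j$, $F(i)\le\log w^*(i)$ and

$$F(z)\ge F(z')+\log W(z-z'). \tag{14}$$

Sum $(A_3)$ over $y\in E_j$ and $y'\in E_{j'}$, and put $\bar\jmath=(j+j')/2$. Each $(x,x')$ is used at most $B^{4N}$ times, so

$$\omega_j\omega_{j'}\le B^{5N}\Big\{\sum_x\psi(x)W(\bar\jmath-J(x))\Big\}^2\le B^{5N}m^2e^{2F(\bar\jmath)}.$$

Given $z,z'$, choose $j,j'$ attaining $F(z),F(z')$. The last display, (14) and the concavity of $\log W$ yield

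$$F\Big(\frac{z+z'}2\Big)\ge\frac{F(z)+F(z')}2-c,\qquad c=4N\log B.$$

Let $D(t)=(1-t)F(z)+tF(z')-F((1-t)z+tz')$ on $[0,1]$. By symmetry we may assume that $D$ is largest at some $t\le\frac12$. Then $D(t)\le D(2t)/2+c$, so $\max D\le2c$. By induction, Jensen's inequality for $F$ holds with error at most $6c$ for combinations of four points.

Let $\nu$ range over probability vectors, with mean $z_\nu=\sum_j\nu_jj$. The minimax theorem gives

$$\min_{u\in U}\max_j\{\log\omega_j+\langle u,i-j\rangle\}=\max_\nu\Big\{\sum_j\nu_j\log\omega_j+\log W(i-z_\nu)\Big\}.$$

By Carathéodory's theorem in $\mathbb R^{d+1}$, we may take $\nu$ supported on at most four points. The right side is then at most

$$F(z_\nu)+6c+\log W(i-z_\nu)\le F(i)+6c.$$

Thus a minimizer $u$ satisfies $\sum_j\omega_je^{\langle u,i-j\rangle}\le mB^{24N}w^*(i)$, which is the claim. □

PROOF OF THEOREM A.1. The first assertion follows from (12) and Lemma A.2. For the second we compare with a mixture of tilts, in the spirit of Madras and Piccioni (1999). By Lemma A.1 and (12), $\operatorname{Var}_{\Pi_u}(h)\le B^{19N}\mathcal E_\varphi(h)$ for all $u\in U$. Also,

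$$\Big|\frac d{dt}\Pi_{tu}(h)\Big|=|\operatorname{Cov}_{\Pi_{tu}}(h,\langle u,J\rangle)|\le bm\operatorname{Var}_{\Pi_{tu}}(h)^{1/2}.$$

With $h_0=\Pi_0(h)$, it follows that $\Pi_u((h-h_0)^2)\le(1+b^2m^2)B^{19N}\mathcal E_\varphi(h)$. Lemma A.2 now gives

$$\sum_x\varphi(x)\{h(x)-h_0\}^2\le B^{25N}\sum_i\Pi_{u(i)}((h-h_0)^2)\le B^{50N}\mathcal E_\varphi(h).$$

Dividing by $S$ completes the proof. □

**A.3. Proof of Theorem A.2.** A chain that has not mixed must still lose little relative entropy in most steps. This is the principle of local stationarity of Liu et al. (2024). We show that it makes suitably reweighted averages accurate. Inequality (15) below is of a type due to Miclo (1997).

LEMMA A.3. *Let $w>0$, $r=w/w^*$ and $R=\max_ir(i)$. Let $P$ be the MH kernel for $f\propto\psi/w(J)$. For a probability $\mu$, put $I=\mathrm{KL}(\mu\|f)-\mathrm{KL}(\mu P\|f)$. If $|h|\le1$ and $f^*(h)=0$, then*

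$$|\mu(r(J)h)|\le2R\sqrt{\tau I}.$$

PROOF. Let $\chi=\sqrt{\mu/f}$ and $\chi'=\sqrt{\mu P/f}$. By reversibility, $I$ is the relative entropy of the pair law $f(y)P(y,x)\chi(x)^2$ with respect to the pair law $f(y)P(y,x)\chi'(y)^2$. Relative entropy dominates squared Hellinger distance, so

$$I\ge\sum_{x,y}f(y)P(y,x)\{\chi(x)-\chi'(y)\}^2\ge\sum_yf(y)\operatorname{Var}_{P(y,\cdot)}(\chi)\ge\mathcal E_f(\chi). \tag{15}$$

The last step uses $\operatorname{Var}_{P(y,\cdot)}(\chi)\ge P(y,y)\sum_xP(y,x)\{\chi(x)-\chi(y)\}^2$ and $P(y,y)\ge\frac12$.

The function $\tilde f=R\varphi/r(J)$ is proportional to $f$ and is at least $\varphi$. Hence $\zeta=(\mu/\tilde f)^{1/2}$ satisfies

$$\mathcal E_\varphi(\zeta)\le\mathcal E_{\tilde f}(\zeta)=\mathcal E_f(\chi)\le I.$$

Let $\bar\zeta=f^*(\zeta)$, and take norms in $L^2(\varphi)$. Then $\|\bar\zeta\|\le\|\zeta\|\le1$ and $\|\zeta-\bar\zeta\|^2\le\tau I$. Therefore

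$$R^{-1}|\mu(r(J)h)|=\Big|\sum_x\varphi(x)\{\zeta(x)^2-\bar\zeta^2\}h(x)\Big|\le\|\zeta-\bar\zeta\|\,\|\zeta+\bar\zeta\|\le2\sqrt{\tau I}.\qquad\square$$

PROOF OF THEOREM A.2. Put $r_t=w_t/w^*$, $R_t=\max_ir_t(i)$ and

$$A_t(h)=\frac\gamma\kappa\sum_{s<t}\sum_{l<\kappa}r_s(J(x_s^{(l)}))\,h(x_s^{(l)}),\qquad a_t=R_0+A_t(1).$$

Let $h_i(x)=W(i-J(x))w^*(J(x))/w^*(i)$. By (11) and (2), $0<h_i\le1$ and $f^*(h_i)=1/S$. The weight update reads

$$r_t(i)=r_0(i)+A_t(h_i). \tag{16}$$

In particular, $R_t\le a_t$.

*The initial weights are forgotten.* Each iteration multiplies $\prod_iw_t(i)$ by at least $\prod_i\{1+\gamma e_t(i)/\kappa\}\ge1+\gamma\ge e^{\gamma/2}$. So $w_T(i)\ge e^{\Lambda/(2m)}$ for some $i$. By (11),

$$a_T\ge R_T\ge e^{\Lambda/(2m)-bm}R_0=R_0/\eta. \tag{17}$$

*Centered sums are small.* Let $|h|\le1$ and $f^*(h)=0$. We claim that

$$E\{|A_T(h)|/a_T\}\le\eta. \tag{18}$$

Write $A_{t+1}(h)-A_t(h)=\gamma a_t\xi_t$, so that $|\xi_t|\le1$. Since $a_t$ is increasing, summation by parts gives

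$$|A_T(h)|\le2a_T\max_{t\le T}\Big|\gamma\sum_{s<t}\xi_s\Big|.$$

Let $\mathcal F_t$ be the history at the start of iteration $t$, and let $\mu_{tl}$ be the conditional law of $x_t^{(l)}$ given $\mathcal F_t$. Put $I_{tl}=\mathrm{KL}(\mu_{tl}\|f_t)-\mathrm{KL}(\mu_{t,l+1}\|f_t)$. Lemma A.3 gives

$$|E(\xi_t\mid\mathcal F_t)|\le\frac2\kappa\sum_{l<\kappa}\sqrt{\tau I_{tl}}.$$

The law $\mu_{t0}$ is a point mass, and $\mu_{t\kappa}$ has entropy at most $p\log2\le bm$. Together with (11), this yields

$$\sum_{l<\kappa}I_{tl}\le E\{\log\psi(x_{t+1}^{(0)})-\log\psi(x_t^{(0)})\mid\mathcal F_t\}+2bm.$$

The expectations telescope, so $E\sum_{t,l}I_{tl}\le\Delta+2bmT$. Apply Doob's inequality to the martingale part of $\sum_s\xi_s$, and Jensen's inequality to the conditional means. We obtain

$$E\frac{|A_T(h)|}{a_T}\le\frac{4\Lambda}{\sqrt T}+4\Lambda\sqrt{\frac{\tau(\Delta+2bm)}\kappa}\le\eta,$$

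which is (18).

*The estimates.* Let $\sigma=A_T(1)/S$. By (12) and (17), $\sigma\ge a_T/(2m)$. By (16), $r_T(i)-\sigma=r_0(i)+A_T(h_i-1/S)$. Hence (17) and (18) give $E|r_T(i)/\sigma-1|\le4m\eta\le\varepsilon$.

Now let $\Pi$ be covered and $0\le h\le1$. Put $\alpha=\Pi/\varphi\in(0,e]$. The functions $h'=\alpha\{h-\Pi(h)\}$ and $h''=\alpha-1/S$ are centered under $f^*$ and bounded by $e$. By (4),

$$\widehat\Pi(h)-\Pi(h)=\frac{A_T(h')}{\sigma+A_T(h'')}.$$

The left side is at most 1 in absolute value, so $\sigma|\widehat\Pi(h)-\Pi(h)|\le|A_T(h')|+|A_T(h'')|$. By (18), the expected error is at most $4em\eta\le\varepsilon$. □

**A.4. Paths of balanced sets.** With common factors, a path between two models must keep several linear statistics in balance. Morris and Sinclair (2004) met a similar requirement in the knapsack problem, and used balanced permutations. We also need few cuts, because each cut adds terms to the model. Our tool is the halving method of Hobby and Rice (1965) and Stromquist and Woodall (1985), applied to a whole path at once.

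We use a one-parameter Borsuk–Ulam theorem [cf. Schick et al. (2011)]: *if $\Phi:[0,1]\times\mathbb S^k\to\mathbb R^k$ is continuous and odd in its second argument, then its zero set has a connected subset meeting both $t=0$ and $t=1$.*

To see this, approximate $\Phi$ by a smooth odd map for which 0 is a regular value, also on the two ends. Its zero set modulo $z\mapsto-z$ is a compact one-manifold. It has an odd number of boundary points at $t=0$, because this parity is invariant under odd homotopies and a coordinate projection has one pair of zeros. So some arc joins the two ends. Lift the arc and take a Hausdorff limit as the approximation error tends to zero.

Let $v:[0,p]\to\mathbb R^k$ be constant on each cell $(i-1,i]$. Call $A\subset[0,p]$ *balanced* if $\int_Av=(|A|/p)\int_0^pv$, where $|A|$ is Lebesgue measure. Let $\mathcal A_M$ be the space of unions of at most $M$ intervals, modulo null sets, with metric $|A\triangle A'|$.

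LEMMA A.4. *There is a connected family of balanced sets in $\mathcal A_{4k+10}$ that contains $\varnothing$ and $[0,p]$.*

PROOF. Subtracting a constant, assume that $\int_0^pv=0$. Let $\mathrm P(M)$ be the assertion for $\mathcal A_M$. The sets $\bigcup_i[i-1,i-1+t]$, $0\le t\le1$, prove $\mathrm P(p)$. It suffices to show that $\mathrm P(M)$ implies $\mathrm P(M')$ for $M'=\lfloor M/2\rfloor+2k+5$, since $M'<M$ whenever $M>4k+10$.

The simplex $\{0\le a_1\le b_1\le\dots\le a_M\le b_M\le p\}$ maps continuously onto $\mathcal A_M$. The fiber over a set consists of its essential endpoints together with arbitrarily placed double points, so the fiber is connected. Hence compact connected subsets of $\mathcal A_M$ have connected preimages.

Fix $\epsilon>0$. The condition $\|\int_Av\|<\epsilon$ is open in the simplex. So $\mathrm P(M)$ gives a path $A_t=\bigcup_i[a_i(t),b_i(t)]$ from $\varnothing$ to $[0,p]$ that satisfies this condition and has continuous endpoints.

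Let $\lambda_t$ map each cell $(i-1,i]$ of $[0,M]$ affinely into the $i$th interval of $A_t$, matching the endpoints. For $z\in\mathbb S^{k+1}$, divide $[0,M]$ into consecutive intervals $I_1,\dots,I_{k+2}$ of lengths $Mz_j^2$, and put

$$\Phi(t,z)=\sum_j\operatorname{sign}(z_j)\Big(|I_j|,\ \int_{\lambda_t(I_j)}v\Big)\in\mathbb R^{k+1}.$$

This map is continuous and odd in $z$. Take a connected set of zeros meeting $t=0$ and $t=1$. On it, the sets

$$A^\pm=\bigcup_{j:\,\pm z_j>0}\lambda_t(I_j)$$

vary continuously, partition $A_t$, and have equal integrals of $v$. The intervals $I_j$ of either sign have total length $M/2$, and $I_j$ meets at most $|I_j|+2$ cells. Thus each of $A^\pm$ has at most $M/2+2k+4$ intervals.

At $t=0$ both sets are empty. At a zero with $t=1$, they are some set $K$ and its complement. The sets $A^+$ therefore connect $\varnothing$ to $K$, and the complements of the sets $A^-$ connect $[0,p]$ to $K$. All of them lie in the compact set $\{A\in\mathcal A_{M'}:\|\int_Av\|\le\epsilon\}$.

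As $\epsilon\downarrow0$, the components of $\varnothing$ in these sets are nested, compact and connected, and they contain $[0,p]$. Their intersection proves $\mathrm P(M')$. □

**A.5. Proofs of Theorems 4.1 and 4.2.**

PROOF OF THEOREM 4.1. As a function of $(|x|,H(x))$, $\log\rho$ is $b$-Lipschitz in the first argument. It is nonincreasing and 1-Lipschitz in the second. This gives (5), where the factor $e^{-1}$ accounts for rounding $H$. Take $B=\max(m,e^b)$. Condition $(A_1)$ holds because adding a predictor cannot increase $H$.

It remains to verify $(A_2)$ and $(A_3)$ with $N=O(\ell(r+1)+\delta p)$. The theorem then follows from (13), since $\Delta=0$.

For a suitable multiple $\hat\beta$ of the full least squares estimate,

$$H(x)-H([p])=\min_{\operatorname{supp}\beta\subset x}(\beta-\hat\beta)^TX^TX(\beta-\hat\beta).$$

Let $H_0(x)$ be the same minimum with $G_0$ in place of $X^TX$. By (9),

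$$H_0\le H-H([p])\le(1+\delta)H_0. \tag{19}$$

*Splicing for $H_0$.* The Cholesky factorization $\Sigma=DD^T$ has $D_{ji}=0$ unless $j-\ell<i\le j$. Put $\beta=D\theta$ and $\hat\beta=D\hat\theta$, and let $c_i$ be the $i$th column of $\Gamma^TD$. The objective defining $H_0$ becomes

$$\sum_i(\theta_i-\hat\theta_i)^2+\Big\|\sum_ic_i(\theta_i-\hat\theta_i)\Big\|^2. \tag{20}$$

Let $\theta,\theta'$ be the minimizers for the models $y,y'$. Apply Lemma A.4 to the function whose value on the $i$th cell is

$$\Big(1_{i\in y'}-1_{i\in y},\ \ (\theta_i'-\hat\theta_i)^2-(\theta_i-\hat\theta_i)^2,\ \ c_i(\theta_i'-\theta_i)\Big)\in\mathbb R^{r+2}.$$

For each $A$ in the resulting family, fix a representation by at most $M=4r+18$ intervals. Put

$$t=|A|/p,\qquad a_i=|A\cap(i-1,i]|,\qquad\theta_i^A=(1-a_i)\theta_i+a_i\theta_i'.$$

By convexity in each coordinate and balance, the first term of (20) at $\theta^A$ is at most the $(1-t,t)$ average of its values at $\theta$ and $\theta'$. By balance, the vector inside the norm equals the corresponding average. So the value of (20) at $\theta^A$ is at most $(1-t)H_0(y)+tH_0(y')$.

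Let $\partial A$ be the set of $j\in[p]$ for which $[j-\ell,j]$ contains an endpoint of $A$. It has at most $N_0=2M(\ell+1)$ elements. For $j\notin\partial A$, the coefficient $(D\theta^A)_j$ equals $(D\theta')_j$ if $j\in A$, and $(D\theta)_j$ otherwise. Hence $D\theta^A$ is supported on

$$x(A)=(y\setminus A)\cup(y'\cap A)\cup\partial A.$$

Using also the balance of the first coordinate, we get

$$H_0(x(A))\le(1-t)H_0(y)+tH_0(y'),\qquad\big||x(A)|-(1-t)|y|-t|y'|\big|\le N_0. \tag{21}$$

Define $x'(A)$ by exchanging $y$ and $y'$. It satisfies (21) with the same exchange.

Since the family is connected, $t$ takes every value in $[0,1]$. Connectedness also gives a finite chain from $\varnothing$ to $[0,p]$ in which consecutive sets satisfy $|A\triangle A'|<1$. For such sets, $x(A)$ and $x(A')$ agree outside $\partial A\cup\partial A'$.

*Passing from $H_0$ to $H$.* Given any model $x$, apply (21) to the pair $(x,[p])$ with $t=\delta/(1+\delta)$. Since $H_0([p])=0$, this produces a model $x^+\supset x$ with $|x^+\setminus x|\le\delta p+N_0$ and $H_0(x^+)\le H_0(x)/(1+\delta)$. By (19),

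$$H(x^+)-H([p])\le H_0(x).$$

Put $N_1=2N_0+\delta p$. Combining the last display with (19) and (21) gives

$$H(x(A)^+)\le(1-t)H(y)+tH(y'),\qquad\big||x(A)^+|-(1-t)|y|-t|y'|\big|\le N_1. \tag{22}$$

The same holds for $x'(A)^+$ with $y$ and $y'$ exchanged.

Take $N=\lceil2N_1\rceil+2$. List the pairs $(x,x')=(x(A)^+,x'(A)^+)$ along the chain, with $(y,y')$ placed first and $(y',y)$ last. These are $N$-splices, and consecutive first components differ in at most $2N_1$ elements. By (22), for $u\in U$,

$$\langle u,J(x)+J(x')-J(y)-J(y')\rangle\le2bN_1+2\le N\log B.$$

This proves $(A_2)$. For a set $A$ with $t=\frac12$, (22) shows that $W(z-J(x))$ and $W(z-J(x'))$ are both at least $e^{-bN_1-1}$. This proves $(A_3)$. □

PROOF OF THEOREM 4.2. Here $\rho(x)=\pi(|x|)$, so (8) implies (5). Take $B=\max(m,B_0e^b)$ and $N=2$. Condition $(A_1)$ follows from (10).

For $1\le j\le p$, put

$$x_j=(y'\cap[1,j))\cup\{j\}\cup(y\cap(j,p]),$$

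and define $x_j'$ by exchanging $y$ and $y'$. Place $(y,y')$ before these pairs and $(y',y)$ after them. Together, $x_j$ and $x_j'$ have the same segments as $y\cup\{j\}$ and $y'\cup\{j\}$. Hence

$$\Pi_u(x_j)\Pi_u(x_j')=\Pi_u(y\cup\{j\})\Pi_u(y'\cup\{j\})\ge B^{-2}\Pi_u(y)\Pi_u(y'),$$

which gives $(A_2)$. In the same way, $\psi(y)\psi(y')\le B_0^2\psi(x_j)\psi(x_j')$.

Along the sequence, $|x|-|x'|$ passes from $|y|-|y'|$ to its negative in steps of at most 2. So at some pair it lies in $[-1,1]$. Also $0\le|x|+|x'|-2z\le2$ at every pair, where $z=(|y|+|y'|)/2$. At the chosen pair, therefore, $||x|-z|+||x'|-z|\le2$, and $(A_3)$ follows. Now apply Theorem A.1 and (13). □

**A.6. Proof of Theorem 3.1.** Note that $s^2=O(\log n)$ and $e^{-s^2/2}\le e/p$. Part (iii) is Theorem 4.2 with $B_0=1$, $Q=p^2$ and $\Delta=\mathrm{RSS}(\varnothing)/2=O(n\log n)$.

On a segment of length $k$, the alternating part of $Y$ has residual sum of squares $s^2k$ if $k$ is even, and $s^2(k-1/k)$ if $k$ is odd. For $k\ge2$ this is at least $s^2(k-1)+2s^2/3$. The linear part contributes $(k^3-k)/(12n^2)$, and the cross term is at most $|s|k/n$ in absolute value.

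Let $j=p-|x|$, and let $\nu$ be the number of segments of $x$ of length at least two. These estimates give

$$\frac{\Pi(x)}{\Pi([p])}\le j!\,(p!)^{-j/p}\,e^{-j/10}\,(e/p)^{2\nu/3}\,e^{|s|/2}.$$

At most $\binom n{2\nu}$ models have a given $\nu$, and

$$\sum_\nu\binom n{2\nu}(e/p)^{2\nu/3}\le\{1+(e/p)^{1/3}\}^n=e^{o(n)}.$$

By Stirling's formula, uniformly in $a=j/p$,

$$\frac{\Pi(|x|=p-j)}{\Pi([p])}\le\exp\{p(a\log a-a/10)+o(n)\}. \tag{23}$$

Summing over $a\ge\frac12$ proves (i).

Since $\mathrm{RSS}(\varnothing)=s^2p+n/12+O(\log n)$, we have

$$\Pi(\varnothing)/\Pi([p])=\exp\{-p(1/10+1/24)+o(n)\}.$$

Comparing with (23) shows that $\Pi(|x|=\lfloor p/2\rfloor)\le e^{-n/5}\Pi(\varnothing)$ for large $n$. A chain with stationary law $f$, started from $\varnothing$, has law at most $f/f(\varnothing)$ at every time. So RJMCMC reaches size $\lfloor p/2\rfloor$ within $t$ steps with probability at most $te^{-n/5}$.

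For the chain (1), consider models with $|x|\le2$. They satisfy

$$\mathrm{RSS}(x)=s^2n+\frac n{12}V(x)+O(\log n),\qquad V(x)=\sum_I(|I|/n)^3.$$

For a given number of segments, $V$ is a strictly convex function of the relative lengths, and it is minimized by equal lengths.

Let $x=\{i\}\subset x'$ with $|x'|=2$. Either $i/n$ is at distance at least $1/12$ from $1/2$, or it is at distance at least $1/12$ from both $1/3$ and $2/3$. So one of $V(x)$ and $V(x')$ exceeds the minimum for its size by a positive absolute constant. It follows that

$$\min\{f_\omega(x),f_\omega(x')\}\le e^{-c'n}$$

for an absolute $c'>0$ and large $n$. The stationary probability of a move from size 1 to size 2 is therefore at most $p^2e^{-c'n}$. As $f_\omega(\varnothing)=1/n$, the chain started from $\varnothing$ makes such a move within $t$ steps with probability at most $tn^3e^{-c'n}$. This proves (ii). □
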